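# Guarantees for Word-Level Counting via One Critical Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing-based model counters estimate the number of solutions of a formula from the contents of a random cell. The counter SMTApproxMC of Chakraborty, Meel, Mistry and Vardi does this for constraints over fixed-width words. Its $(\varepsilon,\delta)$ guarantee assumes that the expected cell size equals half the enumeration threshold at some iteration. We give a short, self-contained proof of this guarantee. Under the assumption as worded, it suffices to apply Chebyshev's inequality at that one iteration and take a median. If the assumption is read as a condition on the input, one geometric series is added. We keep the assumption and correct a misprinted exponent in the threshold. Two counterexamples show that the theorem is false otherwise.

## 1 Introduction

Many inference tasks in probabilistic models reduce to counting the solutions of a constraint (Roth 1996). When exact counting is out of reach, one can hash the solutions into cells, enumerate a small cell, and multiply by the number of cells. Chakraborty, Meel, Mistry and Vardi (2016), henceforth CMMV, carried this method from Boolean variables to words. Their main theorem says that the resulting algorithm, SMTApproxMC, is accurate to a factor $1+\varepsilon$ with probability at least $1-\delta$.

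The algorithm looks awkward to analyze. It hashes modulo several primes, and the number of cells rises or falls according to what it has seen. The original analysis sorts the possible errors by their distance from a critical number of cells, and uses inclusions between error events to reduce them to three.

Our contribution is a proof that needs no such classification. Every iteration draws a new hash function, so the analysis can begin at the critical iteration and ignore how the algorithm got there. At that iteration, a cell whose size is close to its mean is automatically non-empty and small. A single event therefore gives both termination and accuracy. We never analyze the changes of prime, and we never condition on where the algorithm stops or on how many calls fail.

We prove the theorem for all $\varepsilon$, $\delta$ and word widths, with the original number of repetitions. There are two qualifications. First, we retain the assumption that CMMV state just before their theorem. Second, their threshold is printed with a factor $e^{-3/2}$, although their own Lemma 3 requires $e^{3/2}$, and we use the latter. Section 6 shows that no proof can avoid either qualification.

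## 2 Preliminaries

Let $F$ be a formula over $n$ variables, each a word of fixed width $k$, and let $R_F\subseteq\{0,1\}^{nk}$ be its set of solutions. Fix a tolerance $\varepsilon>0$ and an error probability $0<\delta<1$. A number $v$ is *good* if
$$(1+\varepsilon)^{-1}|R_F|\le v\le(1+\varepsilon)|R_F|.$$
The failure symbol $\bot$ is not good.

Put $\theta=\varepsilon/(1+\varepsilon)$, so that $0<\theta<1$. Since $1-\theta=(1+\varepsilon)^{-1}$ and $\theta<\varepsilon$, every number within $\theta|R_F|$ of $|R_F|$ is good.

The only results we use without proof are the inequalities of Markov and Chebyshev.

## 3 Related Work

Our tools are classical. Universal hashing is due to Carter and Wegman (1977), and its use for approximate counting goes back to Sipser (1983) and Stockmeyer (1983). Amplification by medians appears in Jerrum, Valiant and Vazirani (1986). Our proofs of pairwise independence and of the median bound are the textbook ones, the latter by Chernoff's exponential-moment method. Our Lemma 1 is the usual Chebyshev step, which CMMV also use.

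The closest earlier argument is the analysis of ApproxMC (Chakraborty, Meel and Vardi 2013). Their Lemma 2 already uses independent iterations, and the level at which the mean is half the threshold, to bound the probability of termination. Their Theorem 2 has the constant $(1-e^{-3/2})^2>0.6$ that we also reach. There it is a termination probability times an accuracy probability conditional on termination. Here the two factors belong to independent events, and the second is needed only when the analysis starts before the critical iteration. Klebanov, Weigl and Weisbarth (2016) shortened the analysis of ApproxMC by removing $\bot$ from the algorithm.

Later counters use nested cells (Chakraborty, Meel and Vardi 2016). Their analyses need no assumption on the count and proceed by covering failure with several events; see Tan et al. (2024) and Lei et al. (2025). They rely on the nesting, which SMTApproxMC does not have. Shaw and Meel (2025) state an assumption-free guarantee for a different word-level counter. SMTApproxMC itself is also presented in Chapter 6 of Meel (2017).

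## 4 Word-level Hash Function

We recall the family defined by CMMV. For $j\ge0$, let $w_j=\lceil k/2^j\rceil$ and let $p_j$ be the least prime with $p_j\ge2^{w_j}$. Cut each word of an assignment $\mathbf X$ into slices of $w_j$ bits, the last possibly shorter. Let $\mathbf X^{(j)}$ be the vector of all these slices, read in $\mathbb Z_{p_j}$. The map $\mathbf X\mapsto\mathbf X^{(j)}$ is injective because $p_j\ge2^{w_j}$.

For a vector $C=(c_0,c_1,\dots)$ of non-negative integers, a random $h\in\mathcal H_{SMT}(n,k,C)$ is a tuple with, for each $j$, exactly $c_j$ components of the form
$$\mathbf X\mapsto \mathbf a\cdot\mathbf X^{(j)}+b \pmod{p_j}.$$
All coefficients are uniform and independent. The values of $h$ lie in $\mathcal D_C=\prod_j\mathbb Z_{p_j}^{c_j}$, so the number of cells is $N(C)=\prod_jp_j^{c_j}$.

Our theorems are numbered as in CMMV. All proofs are in the Appendix.

**Theorem 1.** *For distinct $\mathbf X_1,\mathbf X_2$ and random $h\in\mathcal H_{SMT}(n,k,C)$, the pair $(h(\mathbf X_1),h(\mathbf X_2))$ is uniform on $\mathcal D_C\times\mathcal D_C$.*

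## 5 Algorithm

Algorithms 1 and 2 restate the counter of CMMV. The subroutine BoundedSMT$(\varphi,\mathrm{pivot})$ enumerates solutions of $\varphi$, and we let it return their number, capped at $\mathrm{pivot}+1$. Besides correcting the exponent, we follow the prose of CMMV in two places where their pseudocode has slips: the core is called $t$ times, and the variable numCells always equals $N(C)$.

**Algorithm 1** SMTApproxMC$(F,\varepsilon,\delta,k)$

```
1  pivot ← 2⌈e^(3/2) (1 + 1/ε)²⌉;  t ← ⌈35 log₂(3/δ)⌉
2  make t independent calls to SMTApproxMCCore(F, pivot, k)
3  FinalCount ← median of the results other than ⊥ (⊥ if none)
4  return FinalCount
```

**Algorithm 2** SMTApproxMCCore$(F,\mathrm{pivot},k)$

```
1   y ← BoundedSMT(F, pivot);  if y ≤ pivot then return y
2   C ← (0, 1);  i ← 1
3   repeat
4       draw new random h ∈ H_SMT(n, k, C) and α ∈ D_C
5       y ← BoundedSMT(F ∧ (h(X) = α), pivot)
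6       if 0 < y ≤ pivot then return y · N(C)
7       else if y > pivot then c_i ← c_i + 1
8       else if p_i > 2 then { c_i ← c_i − 1;  i ← i + 1;  c_i ← 1 }
9       else return ⊥
10  until N(C) > 2^(nk)
11  return ⊥
```

Write $\mu(C)=|R_F|/N(C)$ for the expected number of solutions in a cell. Call $C$, or an iteration that uses $C$, *critical* if $\mu(C)=\mathrm{pivot}/2$. Equivalently,
$$\log_2|R_F|-\log_2(\mathrm{numCells})+1=\log_2(\mathrm{pivot}).$$
CMMV assume that this equation holds for some $C$ during the execution of the core.

As worded, this is an assumption about the execution. Their proof also allows for stopping early, which suggests a second reading as an assumption about the input: a critical vector lies on the sequence $(0,1),(0,2),\dots$ that the loop follows while its cells are large. We prove the theorem under both readings.

**Theorem 2.** *The output of SMTApproxMC$(F,\varepsilon,\delta,k)$ satisfies*
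$$\Pr\left[(1+\varepsilon)^{-1}|R_F|\le\mathrm{FinalCount}\le(1+\varepsilon)|R_F|\right]\ge1-\delta$$
*in each of the following settings.*

*(a) The probability is conditional on every call of the core executing a critical iteration, where this event has positive probability.*

*(b) There is no conditioning, and $(0,c)$ is critical for some integer $c\ge1$.*

**Theorem 3.** *Given an NP oracle, the running time of SMTApproxMC is polynomial in $|F|$, $1/\varepsilon$ and $\log(1/\delta)$.*

**Comparison with the Original Proof.** The two proofs share the Chebyshev step. The other steps compare as follows.

| Step | CMMV | This paper |
|---|---|---|
| Hash family | A uniformity lemma, then cases for dependent and independent vectors | One $2\times2$ determinant |
| One call | Three distinguished levels, and inclusions between error events for the rest | One iteration for (a), plus a geometric series for (b) |
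| Median | Conditioning on the number of non-$\bot$ results, taken to be even, then binomial tail sums | One use of Markov's inequality |

The second row is the main simplification, and it also closes a gap. The inclusions in Lemma 4 of CMMV are of the kind that holds for nested cells. They do not follow when the hash function is redrawn in each iteration.

## 6 Counterexamples

We address two questions about the statement of Theorem 2:

1. Can the assumption be dropped?
2. Can the printed threshold $2\lceil e^{-3/2}(1+1/\varepsilon)^2\rceil$ be kept?

Both answers are negative. The proof of Theorem 2 does not use this section.

**The Assumption.** The loop accepts a cell with a single solution even when the expected number is noticeably larger than one.

**Proposition 1.** *Let $F$ be $x<340$ for one unsigned 16-bit word $x$, and let $\varepsilon=0.3$. With either threshold, FinalCount equals $257$ with probability at least $1-\delta$. This value is not good.*

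Here the corrected threshold is $170$, so a vector with $N(C)=4$ is critical. The loop reaches it with positive probability, through three empty cells and one large cell, with cell counts $257,17,5,2,4$. Hence it is also not enough to assume that a critical vector is merely reachable.

**The Threshold.** The printed value is too small even if every execution satisfies the assumption.

**Proposition 2.** *Use the printed threshold, with $\varepsilon=0.9$ and $\delta=0.2$. There is a formula over one 32-bit word for which the first iteration is critical, yet $\mathrm{FinalCount}=2|R_F|$ with probability greater than $0.48$.*

## 7 Conclusions and Future Work

The guarantee of SMTApproxMC follows from one observation: at the critical iteration, an accurate cell also stops the loop. Because hash functions are redrawn, the route to that iteration does not matter.

CMMV left open the analysis of their algorithm without the assumption. Proposition 1 shows that the guarantee then fails, so the algorithm itself must change. It would be interesting to find a small change to line 6 that removes the assumption and admits an equally short proof.

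## Appendix: Detailed Proofs

**Proof of Theorem 1.** The components of $h$ are independent, so consider one component $g$, taken modulo $p_j$. The vectors $\mathbf u=\mathbf X_1^{(j)}$ and $\mathbf v=\mathbf X_2^{(j)}$ differ in some coordinate $m$. Fix all coefficients except $a_m$ and $b$. Then $(a_m,b)\mapsto(g(\mathbf X_1),g(\mathbf X_2))$ is an affine map of $\mathbb Z_{p_j}^2$ with determinant $u_m-v_m\ne0$. It is a bijection, so its value is uniform. ∎

### Analysis of SMTApproxMC

If $|R_F|\le\mathrm{pivot}$, the output is exact, so assume $|R_F|>\mathrm{pivot}$. Put $\beta=e^{-3/2}<0.224$. Call a draw $(h,\alpha)$ for $C$ *accurate* if $Y=|R_F\cap h^{-1}(\alpha)|$ satisfies $|Y-\mu(C)|<\theta\mu(C)$. For an accurate draw,
$$0<Y<2\mu(C)\qquad\text{and}\qquad Y\cdot N(C)\text{ is good}.\tag{1}$$

**Lemma 1.** *A draw for $C$ is inaccurate with probability at most $\beta\cdot\mathrm{pivot}/(2\mu(C))$.*

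*Proof.* Fix $\alpha$. By Theorem 1, $Y$ is a sum of $|R_F|$ pairwise independent indicators of mean $1/N(C)$. So $Y$ has mean $\mu(C)$ and variance at most $\mu(C)$. Chebyshev's inequality bounds the probability by $\theta^{-2}/\mu(C)$, and $\theta^{-2}=(1+1/\varepsilon)^2\le\beta\cdot\mathrm{pivot}/2$. ∎

**Lemma 2.** *Suppose an iteration begins with $\mu(C)=p_i^{\,r}\cdot\mathrm{pivot}/2$ for an integer $r\ge0$. Whatever happened earlier, the call returns a good value with probability at least $0.6$.*

*Proof.* Let $C_r=C,\ C_{r-1},\dots,C_0$ be obtained by raising $c_i$ one unit at a time, so that $\mu(C_s)=p_i^{\,s}\cdot\mathrm{pivot}/2$. Make the independent draws for these vectors in advance, to be used if the loop reaches them.

By Lemma 1, the draw for $C_s$ is inaccurate with probability at most $\beta2^{-s}$. The draw for $C_0$ is independent of the others. Using a union bound for the others, all the draws are accurate with probability at least
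$$(1-\beta)\Big(1-\sum_{s\ge1}\beta2^{-s}\Big)=(1-\beta)^2>0.6 .$$

Suppose they are all accurate. By (1), none of the cells is empty, and the cell for $C_0$ has fewer than $\mathrm{pivot}$ solutions. Line 10 does not end the loop, since $N(C_s)\le|R_F|\le2^{nk}$. So the loop follows $C_r,C_{r-1},\dots$ and returns from line 6 no later than at $C_0$. By (1), the value returned is good. ∎

**Proof of Theorem 2.** For (a), apply Lemma 2 with $r=0$ at the first critical iteration of each call. This is legitimate because reaching that iteration is decided before its draw is made. The condition is imposed on each call separately, so the calls remain independent. For (b), apply Lemma 2 with $r=c-1$ at the first iteration.

In both settings we have $t$ independent results, each good with probability at least $0.6$. Let $B$ count the results that are not good, including $\bot$. If $B<t/2$, more than half of the non-$\bot$ results lie in the interval of good values, and so does their median. By Markov's inequality,
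$$\Pr[B\ge t/2]\le\frac{\mathsf E[1.5^B]}{1.5^{t/2}}\le\frac{1.2^{\,t}}{1.5^{t/2}}=0.96^{t/2}\le e^{-t/50}\le\delta/3,$$
where the last step uses $t/50\ge0.7\log_2(3/\delta)\ge\ln(3/\delta)$. ∎

**Proof of Theorem 3.** The index $i$ never decreases, and it stops increasing once $p_i=2$. It therefore takes at most $1+\lceil\log_2k\rceil$ values. While $i$ is unchanged, $N(C)$ at least doubles in each iteration, so there are at most $nk$ iterations for each value of $i$. An iteration draws polynomially many coefficients and makes at most $\mathrm{pivot}+1$ oracle queries of polynomial size. Finally, $\mathrm{pivot}=O((1+1/\varepsilon)^2)$ and $t=O(\log(3/\delta))$. ∎

### Verification of the Counterexamples

In both examples we identify a word with the pair $(u,v)$ of its low and high halves. The first cell is defined by $a_0u+a_1v+b'=0$ over $\mathbb Z_{p_1}$, where $a_0$, $a_1$ and $b'=b-\alpha$ are independent and uniform.

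**Proof of Proposition 1.** Here $p_1=257$, and the threshold is $170$ or $10$, so the loop is entered. With probability $256/257$ we have $a_0\ne0$. The equation with $v=0$ then has one root $u$, uniform on $\mathbb Z_{257}$. Thus exactly one of the solutions $0,\dots,255$ lies in the cell with probability $(256/257)^2$.

Each of the other $84$ solutions lies in the cell with probability $1/257$. So a call returns $257$ with probability at least $(256/257)^2-84/257>0.6$. By the last display in the proof of Theorem 2, more than half of the calls do so with probability at least $1-\delta$. Finally, $257<340/1.3$. ∎

**Proof of Proposition 2.** Here $p=p_1=65537$ and $t=137$. The printed threshold is $2$, since $(19/9)^2<e^{3/2}$.

The parabola $v=u^2$ has $p$ points over $\mathbb Z_p$. Three of them, those with $u\in\{-1,256,-256\}$, have a coordinate equal to $2^{16}$ and are not words. Replace them by $(0,1),(0,2),(0,3)$, and let $F$ have the resulting $p$ words as its solutions. The first iteration has $\mu=1$, so it is critical.

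On the parabola, the equation of the first cell becomes $a_1u^2+a_0u+b'=0$. It has exactly two roots with probability $(p-1)\binom p2/p^3\ge\frac12-\frac1p$. Each of the six removed or added points satisfies the equation of the cell with probability $1/p$. Hence a call returns $2p$ with probability at least $\frac12-\frac7p$.

Couple each call with its own fair coin, so that heads occurs without the result $2p$ with probability at most $7/p$. Since $t$ is odd, heads has a majority with probability $\frac12$. Therefore $\mathrm{FinalCount}=2p$ with probability at least $\frac12-7t/p>0.48$. ∎
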